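\documentclass{llncs}

\usepackage[english]{babel}
\usepackage{amssymb,latexsym,amsmath}

\newcommand{\cO}{{\cal O}}
\newcommand{\cT}{{\cal T}}
\newcommand{\unsat}{\mathrm{unsat}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\score}{\mathrm{sc}}

\begin{document}

\title{Exponential Monotone Formula Lower Bounds for Shortest Paths
and UTVPI Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Whether a subset of a fixed pool of unit two-variable-per-inequality (UTVPI)
constraints is unsatisfiable, or implies a given constraint, is a monotone
Boolean function. For constants of polynomial magnitude its worst-case
monotone depth is $\Theta(\log^2 m)$, where $m$ is the size of the pool. We
show that large constants make the problem exponentially deeper. For every
fixed $\varepsilon>0$ we give pools of $m\le B^{4+\varepsilon}$ difference
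constraints with $B$-bit constants that require monotone depth $\Omega(B)$,
and hence monotone formulas of size $2^{\Omega(m^{1/4-\varepsilon})}$. The
hard function asks whether a subgraph of a fixed series-parallel graph has a
short path. The bound $\Omega(B)$ is optimal for all pools of size polynomial
in $B$. As a consequence, a polynomial-size constraint-by-constraint
translation of these pools into UTVPI constraints can reduce the bit length
of the constants by at most a constant factor, whatever auxiliary variables
it uses.
\end{abstract}

\section{Introduction}

Program analysers~\cite{Mine}, theorem provers~\cite{LM,CM} and constraint
solvers~\cite{JMSY,KDSS} all reason about integer inequalities
$ax+by\le d$ with $a,b\in\{-1,0,1\}$. These are the unit
two-variable-per-inequality (UTVPI) constraints. They include the difference
constraints $x-y\le d$. Typically a pool of constraints is known in advance,
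a search procedure asserts its members one by one, and the solver must report
conflicts and implied constraints. Asserting more constraints never removes a
conflict or an implication. So each answer is a monotone Boolean function of
the set asserted.

Schutt and Stuckey~\cite{SS}, building on Lahiri and Musuvathi~\cite{LM} and
Cotton and Maler~\cite{CM}, reduce both questions to shortest paths. With $n$
variables, $m$ constraints and $p$ candidate implications, they spend
$\cO(m+n\log n+p)$ arithmetic operations on each assertion. The size of the
constants plays no part in this bound.

Another approach is to compile the arithmetic away before the search begins.
The order encoding~\cite{HMNT,TTKB} replaces each constraint by binary
clauses, at the price of a factor $2^B$ for $B$-bit constants. Encodings by
transitivity constraints~\cite{SSB} can also be exponential. Binary
encodings~\cite{SB} are small, but leave the arithmetic to the search.
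Scaling~\cite{Goldberg} reduces a shortest path problem to problems with
small weights, but it uses $B$ phases, each of which depends on the one
before. Can large constants be traded for a moderate number of auxiliary
variables, with no such chain of phases?

Monotone circuits are the natural setting for this question. Bessiere
et~al.~\cite{BKNW} relate their size to the size of clausal decompositions,
and their depth measures the length of the chains of inference. With
constants of polynomial magnitude, depth $\cO(\log^2m)$ suffices. Karchmer
and Wigderson~\cite{KW} prove a matching bound for reachability, and to our
knowledge $\Omega(\log^2m)$ has remained the best lower bound for shortest
paths with arbitrary weights. There was reason to expect that weights add
little. A threshold function can need exponentially large
weights~\cite{Hastad}, yet Beimel and Weinreb~\cite{BW} compute every
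monotone threshold function in monotone depth $\cO(\log^2m)$.

In this paper we show that shortest paths behave very differently. For each
fixed $\varepsilon>0$ and all large $B$ we construct a pool of at most
$B^{4+\varepsilon}$ difference constraints with $B$-bit constants for which
satisfiability and implication need monotone depth $\Omega(B)$
(Theorem~\ref{thm:lower}). Writing all numbers in unary achieves depth
$\cO(B)$ for every UTVPI pool of size polynomial in $B$
(Theorem~\ref{thm:upper}), so the bound is tight. It follows that the
question above has a negative answer (Section~\ref{sec:trans}). A
constraint-by-constraint translation of our pool into UTVPI constraints needs
$\Omega(B)$-bit constants if it has polynomial size, and needs size
$2^{\Omega(\sqrt B)}$ if its constants are polynomial in its size.

The distance in our graph is computed by a read-once $(\min,+)$ formula of
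depth four. The usual technique for depth lower bounds, that of Raz and
McKenzie~\cite{RM}, also applies to circuits with monotone real
gates~\cite{BEGJ}, and so cannot by itself give our result. The closest
earlier work is by de~Rezende et~al.~\cite{dR}, who use a rank argument to
separate monotone real formulas exponentially from monotone Boolean formulas.
Their exponent is better than ours. Their function, however, is derived from
pebbling formulas, and their real formula is not a shortest path computation.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and logarithms are to base two. A \emph{pool}
is a finite set $\Phi$ of constraints. It has \emph{$B$-bit constants} if
every right-hand side $d$ is an integer with $|d|<2^B$. We identify a subset
$\phi\subseteq\Phi$ with its characteristic vector. Let
$\unsat_\Phi(\phi)=1$ iff $\phi$ has no integer solution, and let
$\imp_{\Phi,c}(\phi)=1$ iff $\phi\models c$.

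The negation $\neg c$ of $c\equiv ax+by\le d$ is the UTVPI constraint
$-ax-by\le-d-1$. Hence $\imp_{\Phi,c}$ is obtained from
$\unsat_{\Phi\cup\{\neg c\}}$ by setting the input $\neg c$ to $1$.

\begin{example}
Let $p_1,\dots,p_5$ indicate the presence of $x-y\le2$, $x-y\le5$,
$y-z\le-3$, $z-x\le0$ and $z-x\le-4$. For this pool
$\unsat_\Phi=p_3\wedge((p_1\wedge p_4)\vee((p_1\vee p_2)\wedge p_5))$.
\end{example}

\subsection{Difference constraints}

We identify the constraint $x-y\le d$ with an edge from $x$ to $y$ of weight
$d$. A set of difference constraints is satisfiable iff its graph has no
negative cycle. In that case it implies $x-y\le d$ iff $wSP(x,y)\le d$, where
$wSP(x,y)$ is the least weight of a path from $x$ to $y$, or $+\infty$ if
there is none (see e.g.~\cite{CM}).

\subsection{UTVPI constraints}

The graph $G_\phi$ of a set $\phi$ of UTVPI constraints~\cite{LM} has a
vertex for each signed variable $\pm x$. A constraint $v-u\le d$, with $u,v$
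signed copies of distinct variables, gives the edges $u\to v$ and $-v\to-u$
of weight $d$. A bound $v\le d$ gives the edge $-v\to v$ of weight $2d$.

\begin{theorem}[\cite{LM,SS}]\label{thm:ss}
Let every constraint of $\phi$ contain a variable. If $G_\phi$ has a negative
cycle then $\phi$ is unsatisfiable. Otherwise $\phi$ is unsatisfiable in
$\mathbb Z$ iff some vertex $u$ has
$\lfloor wSP(u,-u)/2\rfloor+\lfloor wSP(-u,u)/2\rfloor<0$.
\end{theorem}

\subsection{Monotone circuits}

A \emph{monotone circuit} consists of input variables, constants, and
$\wedge$ and $\vee$ gates of fan-in two. It is a \emph{formula} if it is a
tree. We write $D(f)$ for the least depth of a monotone circuit for $f$, with
no limit on size. The smallest monotone formula for $f$ has size
$2^{\Theta(D(f))}$~\cite{Wegener}. The function ``at least $k$ of $N$ bits
are $1$'' has monotone depth $\cO(\log N)$~\cite{AKS,Valiant}.

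Our lower bound uses one further result, the spread lemma. A \emph{$p$-random
subset} contains each element independently with probability $p$.

\begin{theorem}[\cite{ALWZ,FKNP}]\label{thm:spread}
There is an absolute constant $K\ge1$ with the following property. Let
$k\ge2$, and let $\Gamma$ be a random subset of a finite set such that
$|\Gamma|\le k$ and $\Pr[U\subseteq\Gamma]\le\sigma^{-|U|}$ for every set
$U$. If $K(\log k)/\sigma\le p\le1$, then with probability at least $1/2$ a
$p$-random subset contains a set in the support of $\Gamma$.
\end{theorem}

\section{The Unary Approach}

We begin with the upper bound. It combines standard ingredients: unary
numbers, powers of the distance matrix, and Theorem~\ref{thm:ss}.

\begin{theorem}\label{thm:upper}
If $\Phi$ is a pool of at most $m$ UTVPI constraints with $B$-bit constants,
where $m\ge2$, then
\[
D(\unsat_\Phi)=\cO\left((B+\log m)
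\left\lceil\frac{\log m}{\log(2+B/\log m)}\right\rceil\right).
\]
This is always $\cO((B+\log m)\log m)$, and it is $\cO(B)$ if
$m\le B^{\cO(1)}$.
\end{theorem}

\begin{proof}
Constraints without variables contribute one disjunction of inputs, so we
ignore them. The graphs $G_\phi$, $\phi\subseteq\Phi$, share a set of at most
$4m$ vertices. Let $\delta_h(u,v)$ be the least weight of a walk from $u$ to
$v$ in $G_\phi$ with at most $h$ edges. Put $k=2+\lfloor B/\log m\rfloor$,
$r=\lceil\log(4m)/\log k\rceil$ and $H=k^r$. By Theorem~\ref{thm:ss}, $\phi$
is unsatisfiable iff for some $u$
\begin{equation}\label{eq:test}
\delta_H(u,u)<0\quad\text{or}\quad
\lfloor\delta_H(u,-u)/2\rfloor+\lfloor\delta_H(-u,u)/2\rfloor<0 .
\end{equation}

All finite values below lie in $[-W,W]$, where $W=2^{B+2}H$ and
$\log W=\cO(B+\log m)$. Represent a value $y$, possibly $+\infty$, by the
bits $[y\le d]$ for $-W\le d\le W$. A minimum is then a bitwise disjunction.
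Halving needs no gates, since $\lfloor y/2\rfloor\le d$ iff $y\le2d+1$. A
finite $y$ has $W+1-y$ bits set. So a sum of $k$ values is at most $d$ iff
each value has its bit $[y\le W]$ set and at least $k(W+1)-d$ bits are set in
total. This test has depth $\cO(\log(kW))$.

Each bit of $\delta_1$ is a constant or a disjunction of inputs. The value
$\delta_{kh}(u,v)$ is the minimum, over at most $(4m)^{k-1}$ sequences of
intermediate vertices, of a sum of $k$ values of $\delta_h$. Passing from
$\delta_h$ to $\delta_{kh}$ therefore costs depth
$\cO(k\log m+\log(kW))=\cO(B+\log m)$. We do this $r$ times and then
evaluate~(\ref{eq:test}).
\hfill$\Box$
\end{proof}

\section{A Hard Pool of Difference Constraints}\label{sec:pool}

Fix $0<\varepsilon\le1$, and let $L$ be a multiple of four that is
sufficiently large in terms of $\varepsilon$. With $K$ as in
Theorem~\ref{thm:spread}, put
\[
\kappa=\lceil4KL(L+2)\log L\rceil,\qquad
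R=\lceil L^{\varepsilon/2}\rceil,\qquad q=\kappa R .
\]

The graph consists of $L$ \emph{blocks} in series. Block $i$ joins $x_{i-1}$
to $x_i$ by $q$ internally disjoint \emph{lanes}. Each lane is a chain of $L$
steps, one for each \emph{level} $j\in[L]$. Step $j$ of lane $a$ in block $i$
is a pair of parallel edges
\[
e(i,a,j,b)\quad\text{of weight}\quad b\cdot2^{j-1},\qquad b\in\{0,1\}.
\]
Thus a passage through a lane spells out a binary number. Let $\Phi_L$ be the
pool of the $2L^2q$ difference constraints given by these edges, and let
\[
\theta=\tfrac L2(2^L-1),\qquad c_L\equiv x_0-x_L\le\theta,\qquad
f_L=\imp_{\Phi_L,c_L}.
\]
The graph is acyclic, so $f_L(\phi)=1$ iff $\phi$ contains a path from $x_0$
to $x_L$ of weight at most $\theta$. If $w$ is the weight function, with
value $+\infty$ on absent edges, this says that
$\sum_i\min_a\sum_j\min_b w(e(i,a,j,b))\le\theta$.

We use two families of inputs. A \emph{balanced matrix} is an $L\times L$
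matrix $X$ of bits with exactly $L/2$ ones in each row. Its rows are indexed
by levels and its columns by blocks. Column $i$ has the value
$X^{(i)}=\sum_j2^{j-1}X(j,i)$, and balance gives $\sum_iX^{(i)}=\theta$. For
a balanced $X$ and a choice of lanes $\alpha\in[q]^{[L]}$, define the path
\[
P(X,\alpha)=\{e(i,\alpha(i),j,X(j,i))\mid i,j\in[L]\}.
\]

A \emph{table} is a map $\tau:[L]\times[q]\to[L]$, assigning a level to each
lane of each block. For a balanced $Y$ and a table $\tau$, let $Q(Y,\tau)$
contain the edge $e(i,a,j,b)$ iff one of the following holds:
\begin{itemize}
\item $j>\tau(i,a)$ and $b=Y(j,i)$;
\item $j=\tau(i,a)$, $b=1$ and $Y(j,i)=0$;
\item $j<\tau(i,a)$.
\end{itemize}

\begin{example}
Let $L=4$ and let column $i$ of $Y$ read $1001$ from level $4$ down, so that
$Y^{(i)}=9$. A lane with $\tau(i,a)=3$ admits the weights $12,\dots,15$. A
lane with $\tau(i,a)=2$ admits $10$ and $11$. A lane with
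$\tau(i,a)\in\{1,4\}$ is cut.
\end{example}

\begin{lemma}\label{lem:inputs}
$f_L(P(X,\alpha))=1$ and $f_L(Q(Y,\tau))=0$.
\end{lemma}

\begin{proof}
The path $P(X,\alpha)$ has weight $\theta$. Any passage through block $i$ of
$Q(Y,\tau)$ spells a number that agrees with column $i$ of $Y$ above some
level and exceeds it at that level. Its weight is therefore greater than
$Y^{(i)}$. So every path from $x_0$ to $x_L$ has weight greater than
$\theta$.
\hfill$\Box$
\end{proof}

The next lemma is immediate from the definitions.

\begin{lemma}\label{lem:settled}
Let $h=\tau(i,\alpha(i))$. Suppose that $X(h,i)=1$, $Y(h,i)=0$, and
$X(j,i)=Y(j,i)$ for all $j>h$. Then every edge of $P(X,\alpha)$ in block $i$
lies in $Q(Y,\tau)$.
\end{lemma}

\section{The Depth of Satisfiability and Implication}\label{sec:lower}

As in~\cite{KW}, we walk down a circuit for $f_L$ from its output. We keep
inputs $P$ that the current gate accepts and inputs $Q$ that it rejects. The
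walk ends at an edge that lies in all these $P$ and in none of these $Q$. The
hypothesis of Lemma~\ref{lem:settled} cannot hold in all blocks at once. We
show, however, that it can be arranged in each block whose lane the circuit
pins down. If the circuit is shallow, this rules out every final edge.

Two lemmas are needed. The first finds a level at which $X$ and $Y$ can be
made to differ, and the second lets the table point to that level.

\subsection{Choosing levels}

We keep a large set of partial matrices that are common to the accepted and
the rejected inputs. The idea of maintaining such a common set, and of
restoring its density by projection, comes from Grigni and Sipser~\cite{GS}.

A \emph{marking} is a set $I\subseteq[L]$ of blocks together with a map
$t:I\to[L]$. Its \emph{height} $\lambda$ is the largest value of $t$, or $0$
if $I$ is empty. For $\lambda\le h\le L$ define the set of matrix positions
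\[
S_h=\{(j,i)\mid j>h\}\cup\{(j,i)\mid i\in I,\ j>t(i)\}.
\]
A \emph{pattern on $S$} is the restriction of a balanced matrix to the
positions $S$. For a set $Z$ of patterns on $S$, let $\mu(Z)$ be the
probability that a uniformly random balanced matrix restricts to a member of
$Z$. The \emph{patterns of the marking} are the patterns on $S_\lambda$. A
set $Z$ of them has the \emph{score}
\[
\score(Z)=(5/6)^\lambda\mu(Z).
\]

\begin{lemma}\label{lem:fork}
Let $(I,t)$ be a marking of height $\lambda$ with $|I|\le L/4$, let
$i\notin I$, and let $Z$ be a set of its patterns with $\score(Z)>(5/6)^L$.
Then there are a level $h>\lambda$ and a set $Z'$ of patterns of the marking
extended by $t(i)=h$ such that
\begin{enumerate}
\item[(a)] $\score(Z')\ge\score(Z)/3$, and
\item[(b)] every $z\in Z'$ has extensions $z^0,z^1\in Z$ with $z^0(h,i)=0$
and $z^1(h,i)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
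Let $Z_h$ be the set of restrictions of members of $Z$ to $S_h$. Then
$Z_\lambda=Z$, and $\mu(Z_h)$ is nondecreasing in $h$. For $h>\lambda$ let
$F_h$ consist of those $z\in Z_h$ that have both of the extensions in (b).

The rows of a random balanced matrix are independent, and a pattern on $S_h$
fixes only the $|I|$ marked entries of row $h$. Given such a pattern, entry
$(h,i)$ therefore takes each of its two values with probability at least
$(L/2-|I|)/(L-|I|)\ge1/3$. If $z\in Z_h\setminus F_h$, all extensions of $z$
in $Z_{h-1}$ agree at $(h,i)$, so together they have at most $2/3$ of the
measure of $z$. Hence
\[
\mu(Z_{h-1})\le\tfrac23\mu(Z_h)+\tfrac13\mu(F_h).
\]

Call $h$ \emph{good} if $\mu(F_h)\ge\mu(Z_h)/2$. If $h$ is not good then
$\mu(Z_{h-1})\le\frac56\mu(Z_h)$. If no level above $\lambda$ were good, we
would get $\mu(Z)\le(5/6)^{L-\lambda}$, contrary to the hypothesis. Let $h$
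be the least good level, and let $Z'=F_h$. The extended marking has height
$h$, and its patterns are exactly those on $S_h$. Finally,
\[
\mu(Z)\le(5/6)^{h-1-\lambda}\mu(Z_{h-1})\le2\,(5/6)^{h-1-\lambda}\mu(F_h),
\]
which gives $\score(Z')\ge\frac5{12}\score(Z)$.
\hfill$\Box$
\end{proof}

\begin{example}
Let $I=\emptyset$, and let $Z$ consist of the balanced matrices whose column
$i$ is zero on the lowest $k<L/4$ levels, so that $\mu(Z)=2^{-k}$. None of
these levels is good. Skipping them raises the measure to $1$, and level
$k+1$ is good. The score records this exchange of levels for measure.
\end{example}

\subsection{Choosing lanes}

For $F\subseteq[L]$ the \emph{density} of $A\subseteq[q]^F$ is
$\dens(A)=|A|/q^{|F|}$. Likewise the density of a set of tables is its
fraction of all tables. A nonempty set $A\subseteq[q]^F$ is
\emph{$\sigma$-spread} if, for all $J\subseteq F$ and $a\in[q]^J$, at most
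$\sigma^{-|J|}|A|$ of its members extend $a$. A subset that contains at least
half of a $\sigma$-spread set is $(\sigma/2)$-spread.

The following lemma adapts to our tables the density-restoring partition of
G\"o\"os, Pitassi and Watson~\cite{GPW} and the use of the spread lemma by
Lovett et~al.~\cite{LMMPZ}.

\begin{lemma}\label{lem:lanes}
Let $A\subseteq[q]^F$ be $(\kappa/2)$-spread, and let $\cT$ be a set of
tables of density at least $2^{-L}$. Then there are a possibly empty set
$J\subseteq F$, a map $a\in[q]^J$ and a $\kappa$-spread set
$A'\subseteq[q]^{F\setminus J}$ such that
\begin{enumerate}
\item[(a)] $a\cup\alpha\in A$ for all $\alpha\in A'$, and
$\dens(A')\ge R^{|J|}\dens(A)/2$;
\item[(b)] for every $t\in[L]^J$, at least $(3Lq)^{-|J|}|\cT|$ tables
$\tau\in\cT$ satisfy $\tau(i,a(i))=t(i)$ for all $i\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A_1=A$, and repeat the following for $r=1,2,\dots$ while
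$|A_r|\ge|A|/2$. Choose an inclusion-maximal $J_r\subseteq F$ for which some
$a_r\in[q]^{J_r}$ is extended by at least $\kappa^{-|J_r|}|A_r|$ members of
$A_r$. The empty set qualifies, so there is such a set. Let $C_r$ consist of
these members, and put $A_{r+1}=A_r\setminus C_r$. The pairs $(J_r,a_r)$ are
distinct, and the sets $C_r$ cover more than half of $A$.

By maximality, the projection of $C_r$ to $F\setminus J_r$ is
$\kappa$-spread. Its density is at least $(q/\kappa)^{|J_r|}\dens(A_r)$. So
every $r$ satisfies (a). Suppose that every $r$ violates (b), say at
$t_r\in[L]^{J_r}$. Then no $J_r$ is empty. Put
\[
\Gamma_r=\{(i,a_r(i),t_r(i))\mid i\in J_r\}\subseteq[L]\times[q]\times[L],
\]
and regard a table as its graph, which is a subset of the same set. At most
$(Lq)^k$ indices $r$ have $|J_r|=k$. The fraction of tables in $\cT$ that
contain some $\Gamma_r$ is thus at most $\sum_{k\ge1}3^{-k}=1/2$. Hence, for
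$\tau$ chosen uniformly from all tables,
\begin{equation}\label{eq:miss}
\Pr[\tau\text{ contains no }\Gamma_r]\ge2^{-L-1}.
\end{equation}

Now draw $\alpha$ uniformly from $\bigcup_rC_r$, which is
$(\kappa/4)$-spread, and let $\Gamma=\Gamma_r$ for the $r$ with
$\alpha\in C_r$. The event $U\subseteq\Gamma$ is either impossible or
prescribes $\alpha$ on $|U|$ distinct blocks. Its probability is therefore at
most $(\kappa/4)^{-|U|}$. By the choice of $\kappa$, Theorem~\ref{thm:spread}
applies with $k=L$ and $p=1/(L(L+2))$. Taking the union of $L+2$ independent
$p$-random subsets, we see that a $(1/L)$-random subset contains no
$\Gamma_r$ with probability at most $2^{-L-2}$.

To pass from this subset to a random table, take the cells
$\{(i,a)\}\times[L]$ one at a time, and replace the contents of each by one
uniformly random element of the cell. Each $\Gamma_r$ meets a cell at most
once. So, given the other cells, the event of containing some $\Gamma_r$
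either is certain or says that the contents of the cell meet a fixed set $V$.
In the latter case the replacement changes its probability from
$1-(1-1/L)^{|V|}$ to $|V|/L$, which is no smaller. The probability
in~(\ref{eq:miss}) is thus at most $2^{-L-2}$, a contradiction.
\hfill$\Box$
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem:main}
$D(f_L)>\varepsilon L/100$.
\end{lemma}

\begin{proof}
Suppose that a monotone circuit of depth $d\le\varepsilon L/100$ computes
$f_L$. Put $M=6Lq$. Since $L$ is large, $R\ge2$ and
$M\le L^4\le R^{8/\varepsilon}$. Consequently, if $\ell\le d$ and
$R^k\le4^\ell$, then
\begin{equation}\label{eq:budget}
k\le2\ell\le L/4\qquad\text{and}\qquad
4^{-\ell}M^{-k}\ge2^{-18\ell/\varepsilon}\ge2^{-0.18L}>(5/6)^L .
\end{equation}

We walk down from the output. After $\ell$ steps we are at a gate $g$. We
hold a marking $(I,t)$, lanes $a\in[q]^I$, and a set $Z$ of patterns of the
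marking. For each $z\in Z$ we also hold a set
$A_z\subseteq[q]^{[L]\setminus I}$ and a set $\cT_z$ of tables. They satisfy
the following for all $z\in Z$.
\begin{enumerate}
\item[(I1)] For each $\alpha\in A_z$ there is a balanced $X$ extending $z$
such that $X(t(i),i)=1$ for all $i\in I$ and $g(P(X,a\cup\alpha))=1$.
\item[(I2)] For each $\tau\in\cT_z$ there is a balanced $Y$ extending $z$
such that $Y(t(i),i)=0$ for all $i\in I$ and $g(Q(Y,\tau))=0$.
\item[(I3)] $\tau(i,a(i))=t(i)$ for all $\tau\in\cT_z$ and $i\in I$.
\item[(I4)] $A_z$ is $\kappa$-spread, and $\dens(A_z)\ge4^{-\ell}R^{|I|}$.
\item[(I5)] Both $\dens(\cT_z)$ and $\score(Z)$ are at least
$4^{-\ell}M^{-|I|}$.
\end{enumerate}
Densities are at most $1$, so by (I4) the bounds~(\ref{eq:budget}) hold with
$k=|I|$.

At the output we take $I=\emptyset$, let $Z$ be the set of all balanced
matrices, and let every $A_z$ and $\cT_z$ be full. Then (I1) and (I2) hold by
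Lemma~\ref{lem:inputs}, and the rest is clear.

\medskip\noindent\emph{Case $g=g_1\wedge g_2$.}
Condition (I1) holds for both children. For each $z$, some child satisfies
(I2) for at least half of $\cT_z$. Choose such a child and shrink $\cT_z$
accordingly. Move to a child chosen by patterns of total measure at least
$\mu(Z)/2$, and discard the other patterns. The conditions now hold for
$\ell+1$.

\medskip\noindent\emph{Case $g=g_1\vee g_2$.}
Condition (I2) holds for both children. We proceed in four steps.

First, as in the previous case, move to a child that satisfies (I1), keeping
at least half the measure of $Z$ and at least half of each remaining $A_z$.
These sets are now $(\kappa/2)$-spread.

Second, apply Lemma~\ref{lem:lanes} to $A_z$ and $\cT_z$ for each $z$. This
is allowed by (I5) and~(\ref{eq:budget}). Each $z$ yields a pair $(J,a')$.
The numbers $\frac12(2Lq)^{-|J|}$, summed over all possible pairs, add up to
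at most $1$. So there is one pair $(J,a')$ whose patterns have at least a
fraction $\frac12(2Lq)^{-|J|}$ of the measure of $Z$. Keep only these
patterns, extend $a$ by $a'$, and replace each $A_z$ by the set $A'$ that the
lemma provides. Each $A_z$ is now $\kappa$-spread, and
\[
\dens(A_z)\ge4^{-\ell-1}R^{|I|+|J|},\qquad
\score(Z)\ge4^{-\ell-1}M^{-|I|}(2Lq)^{-|J|}.
\]
By the first inequality, (\ref{eq:budget}) holds for $\ell+1$ and
$k=|I|+|J|$.

Third, add the blocks of $J$ to the marking one by one, using
Lemma~\ref{lem:fork}. After each use, give each new pattern $z$ the sets
\begin{equation}\label{eq:cross}
A_z:=A_{z^1},\qquad\cT_z:=\cT_{z^0}.
\end{equation}
Each use divides the score by at most $3$. So the score stays at least
$4^{-\ell-1}M^{-k}$, and at most $k$ blocks are marked. By~(\ref{eq:budget})
the hypotheses of the lemma hold each time. Suppose that block $i$ is marked
at level $h$. A matrix extending $z^1$ extends $z$ and has a $1$ at $(h,i)$,
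and a matrix extending $z^0$ extends $z$ and has a $0$ there. The old
witnesses for (I1) and (I2) therefore remain witnesses, and meet the new
requirement for block $i$.

Fourth, the levels $t(i)$, $i\in J$, are now fixed. The
assignments~(\ref{eq:cross}) only copy sets, and all these sets belong to the
same pair $(J,a')$. So each $\cT_z$ still has property (b) of
Lemma~\ref{lem:lanes} for this pair. Restrict it to the tables with
$\tau(i,a(i))=t(i)$ for all $i\in J$. This keeps at least a fraction
$M^{-|J|}$ and establishes (I3). All five conditions now hold for $\ell+1$,
with $k$ marked blocks.

\medskip\noindent\emph{End of the walk.}
After at most $d$ steps, $g$ is a constant or an input. By (I4) and (I5) we
can pick $z\in Z$, $\alpha\in A_z$ and $\tau\in\cT_z$. Let $X$ and $Y$ be
their witnesses in (I1) and (I2). They show that $g$ is not constant, so $g$
is an edge $e$ in some block $i$.

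If $i\notin I$, then by (I1) every member of $A_z$ selects the lane of $e$ in
block $i$. This is impossible, since $A_z$ is $\kappa$-spread. If $i\in I$,
then $X$ and $Y$ agree in column $i$ above level $t(i)$, since both extend
$z$. By (I1)--(I3) and Lemma~\ref{lem:settled}, the edge
$e\in P(X,a\cup\alpha)$ lies in $Q(Y,\tau)$. This contradicts
$g(Q(Y,\tau))=0$.
\hfill$\Box$
\end{proof}

\begin{theorem}\label{thm:lower}
For every $0<\varepsilon\le1$ and all sufficiently large $B$ there are a pool
$\Phi_0$ of difference constraints and a difference constraint $c$ with the
following properties. The graph of $\Phi_0$ is acyclic and series-parallel,
and its weights are zero or powers of two. The pool
$\Phi=\Phi_0\cup\{\neg c\}$ has at most $B^{4+\varepsilon}$ constraints and
$B$-bit constants. Moreover
\[
D(\unsat_\Phi)\ge D(\imp_{\Phi_0,c})\ge\varepsilon B/300,
\]
and both functions need monotone formulas of size
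$2^{\Omega(\varepsilon B)}$.
\end{theorem}

\begin{proof}
Take $\Phi_0=\Phi_L$ and $c=c_L$ with $L=4\lfloor B/8\rfloor$. The constants
have magnitude at most $\theta+1<2^{2L}\le2^B$. There are
$2L^2q+1=\cO(L^{4+\varepsilon/2}\log L)$ constraints. Now apply
Lemma~\ref{lem:main}.
\hfill$\Box$
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the following.

\begin{corollary}
Fix $\eta>0$ and let $m^\eta\le B\le m^{1/4-\eta}$. Over pools of at most $m$
UTVPI constraints with $B$-bit constants, the worst-case monotone depth of
satisfiability and of implication is $\Theta(B)$, and the worst-case monotone
formula size is $2^{\Theta(B)}$.
\end{corollary}

\section{Translations and Encodings}\label{sec:trans}

We now return to the question of trading large constants for auxiliary
variables. To cover schemes that work in phases, we let a translation react
to the implications reported by an incremental solver such as that
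of~\cite{SS}. In this section $\varepsilon$ is fixed and $\Phi$ is the pool
of Theorem~\ref{thm:lower}.

\begin{definition}
An \emph{$r$-round translation} of $\Phi$ consists of sets $\psi_0$ and
$\psi_c$, $c\in\Phi$, of UTVPI constraints, and of rules
$c_1\wedge\dots\wedge c_k\Rightarrow c_0$ on UTVPI constraints. Any variables
may be used and shared. Given $\phi\subseteq\Phi$, start from
$\psi=\psi_0\cup\bigcup_{c\in\phi}\psi_c$. In each of $r$ rounds, add to
$\psi$ simultaneously the conclusions of all rules whose premises $\psi$
implies. We require the final set to be satisfiable iff $\phi$ is. The
\emph{size} of the translation is its number of constraint occurrences.
\end{definition}

For $r=0$ this is a constraint-by-constraint translation. Binary clauses on
$0/1$ variables are UTVPI constraints, so the order encoding is an example.

\begin{theorem}\label{thm:trans}
Suppose that $\Phi$ has an $r$-round translation of size $s\ge2$ with
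$B'$-bit constants. Then
\[
(r+1)(B'+\log s)\log s=\Omega(B).
\]
Moreover:
\begin{enumerate}
\item[(a)] if $r=0$ and $B'=\cO(\log s)$, then $s=2^{\Omega(\sqrt B)}$;
\item[(b)] if $s\le B^{\cO(1)}$ and $B'=\cO(\log B)$, then
$r=\Omega(B/\log^2B)$;
\item[(c)] if $r=0$ and $s\le B^{\cO(1)}$, then $B'=\Omega(B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Psi$ be the pool of constraints that occur in the translation. Let
$\Delta$ be the bound of Theorem~\ref{thm:upper} for $s+1$ constraints with
$(B'+1)$-bit constants. We compute the characteristic vector of
$\psi\subseteq\Psi$ by a monotone circuit. Initially each bit is a constant
or a disjunction of at most $s$ inputs. A round evaluates $\imp_{\Psi,c'}$
for every premise $c'$, followed by one layer of conjunctions and one of
disjunctions, each of fan-in at most $s+1$. At the end we evaluate
$\unsat_\Psi$. Hence $D(\unsat_\Phi)=\cO((r+1)\Delta)$, and
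$(r+1)\Delta=\Omega(B)$ by Theorem~\ref{thm:lower}.

This gives the displayed bound, and with it (a) and (b). In case (c) it first
gives $B'=\Omega(B/\log B)$. Then $s$ is polynomial in $B'$, so
$\Delta=\cO(B')$, and (c) follows.
\hfill$\Box$
\end{proof}

A similar bound holds for arbitrary clauses. Consider a CNF formula with a
variable $p_c$ for each $c\in\Phi$, and any auxiliary variables. A
\emph{round} of unit propagation derives, in parallel, each literal that
occurs in a clause whose other literals have all been falsified.

\begin{corollary}
Let the formula have at most $s\ge2$ variables and literal occurrences.
Suppose that, for all $\phi\subseteq\Phi$, a complementary pair of literals
is derived from $\{p_c\mid c\in\phi\}$ within $r$ rounds iff $\phi$ is
unsatisfiable. Then $(r+1)\log s=\Omega(B)$.
\end{corollary}

\begin{proof}
As in~\cite{BKNW}, keep one bit for each literal, recording whether it has
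been derived. Each round, and the final test, is a disjunction of
conjunctions of these bits and has depth $\cO(\log s)$. Apply
Theorem~\ref{thm:lower}.
\hfill$\Box$
\end{proof}

\section{Conclusion}

For a single weighted sum, large weights cost little monotone depth. For
shortest paths, and so for UTVPI satisfiability and implication, they can
cost depth linear in their bit length. Over a polynomial range of bit
lengths, unary arithmetic is therefore optimal for monotone formulas up to a
polynomial. The addition and comparison of numbers in algorithms such as that
of Schutt and Stuckey cannot be replaced by a small encoding with shallow
propagation.

Our bounds concern depth and formula size. They do not limit the size of deep
monotone circuits or the running time of general algorithms. We leave open
whether the exponent $1/4$ can be improved, whether the gap of at most
$\cO(\log m)$ for small $B$ can be closed, and whether $\sqrt B$ in
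Theorem~\ref{thm:trans}(a) can be replaced by $B$.

\end{document}
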